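# A Sharp Complexity Threshold for Improving the Wang–Yuan Error Bound for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the componentwise error bound of Wang and Yuan [IMA J. Numer. Anal. 31, 348–357 (2011)] can be improved in polynomial time. Suppose that the bound is defined and that the diagonal entries of the matrix are at most a fixed rational $d>0$. If the bound exceeds the error by a factor of at least $1+2d$ in every component, the exact error can be computed in polynomial time. For any smaller fixed factor, it is NP-hard to lower even one component, already for sparse symmetric matrices. For P-matrices, approximating the best valid multiple of the bound within a fixed ratio below $1+2d$ is as hard as the general P-matrix problem. If the approximate solution may be moved, lowering all components is PPAD-hard for general matrices.

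*Keywords:* error bound, linear complementarity problem, P-matrix, computational complexity

## 1. Introduction

For $M\in\Re^{n\times n}$ and $q\in\Re^n$, a solution of the linear complementarity problem $LCP(M,q)$ is a vector $x^*$ with

$$x^*\ge0,\qquad Mx^*+q\ge0,\qquad (x^*)^T(Mx^*+q)=0.$$

Given an approximation $\hat x\ge0$, we call $r\in\Re^n_+$ a *valid* bound if some solution satisfies $|\hat x-x^*|\le r$.

Wang & Yuan (2011) constructed a valid bound $\varphi=\varphi(\hat x)$ from the least element of a polyhedron. It is defined whenever this polyhedron is nonempty, with no assumption on the class of $M$. For H-matrices with positive diagonal, it is at least as accurate as the H-matrix bound of Chen & Xiang (2006). For that class, the exact error can also be found in polynomial time (Pang & Chandrasekaran, 1985). We ask how much room for improvement there is on the whole domain of $\varphi$.

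A natural measure is

$$\sigma:=\min\{\theta\ge0:\ \theta\varphi\text{ is valid}\}\in[0,1]. \tag{1.1}$$

Thus $1/\sigma$ is the largest factor by which all components of $\varphi$ could be divided. For matrices with $m_{ii}\le d$, we show that the complexity changes abruptly at

$$\theta_d:=\frac1{1+2d},$$

which is $1/3$ for a unit diagonal.

- If $\sigma\le\theta_d$, the solution attaining (1.1) is unique and computable in polynomial time (Theorem 2.2).
- For each fixed $\theta\in(\theta_d,1)$, it is NP-hard to distinguish $\sigma\le\theta$ from the case that there is just one solution and its error *equals* $\varphi$ in every component (Theorem 2.3).
- For P-matrices and the same $\theta$, distinguishing $\sigma\le\theta$ from $\sigma=1$ is polynomially equivalent to solving arbitrary P-matrix LCPs (Theorem 2.4).
- It is PPAD-hard to find a new point whose error is below $\varphi$ in every component (Theorem 2.5).

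Much of the later work on error bounds estimates the Chen–Xiang constant for subclasses of P-matrices; see, for instance, García-Esnaola & Peña (2009) and Li, Dai & Li (2016). Known complexity results concern solvability (Chung, 1989), bounds for interval data (Rohn & Kreinovich, 1995), and error bound constants (Zamani & Hladík, 2023). In our setting the data are exact, solvability is already certified, and only the error at one point is sought.

Closest to Theorem 2.3 are the proofs that detecting a second Nash equilibrium is NP-hard (Gilboa & Zemel, 1989; Conitzer & Sandholm, 2008). We borrow their device of a default solution that always exists. The new task is to make $\varphi$ exact for the default solution while placing the other solutions arbitrarily close to the threshold. We know of no earlier result of this kind for $\varphi$.

We use the following notation. Inequalities, $|x|$, $x^+=\max(0,x)$ and $x^-=\max(0,-x)$ are componentwise. The vector of ones is $\mathbf 1$, the $k$-th unit vector is $e_k$, and $\|\cdot\|$ is the maximum norm. A P-matrix has positive principal minors. An H-matrix is one whose comparison matrix is a nonsingular M-matrix. In complexity statements all data are rational.

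## 2. Limits of the Error Bound

We first recall the bound. Put $\hat w:=M\hat x+q$ and $\alpha:=\{i:\hat x_i\le\hat w_i\}$, and let

$$(\tilde x_i,\tilde y_i):=\begin{cases}(\hat x_i,\ \hat w_i)&\text{if } i\in\alpha,\\ (0,\ -|\hat w_i|)&\text{if } i\notin\alpha.\end{cases}$$

Let $\tilde M$ have diagonal entries $m_{ii}$ and off-diagonal entries $-|m_{ij}|$. Consider the system

$$r\ge\tilde x,\qquad \tilde Mr+\tilde y\ge0. \tag{2.1}$$

With $u=r-\tilde x$, this describes the feasible set of $LCP(\tilde M,\tilde M\tilde x+\tilde y)$.

**THEOREM 2.1** If (2.1) is solvable, then it has a componentwise least solution $\varphi$, and $\varphi$ is a valid bound.

*Proof.* See Wang & Yuan (2011), Corollary 2.1. □

For $d>0$, we call $(M,q,\hat x)$ *$d$-admissible* if $\hat x\ge0$, the system (2.1) is solvable, and $m_{ii}\le d$ for all $i$.

We use two known polynomial-time algorithms. The method of Chandrasekaran (1970) finds the least feasible vector of a feasible LCP with nonpositive off-diagonal entries, so it computes $\varphi$. The method of Pang & Chandrasekaran (1985) solves an LCP whose matrix is an H-matrix with positive diagonal; such a problem has a unique solution. See also Cottle, Pang & Stone (1992).

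Our first result says that a large overestimation can be removed completely.

**THEOREM 2.2** Let $(M,q,\hat x)$ be $d$-admissible. At most one solution satisfies

$$|\hat x-x^*|\le\theta_d\varphi. \tag{2.2}$$

In polynomial time one can compute this solution or determine that there is none.

*Proof.* Let $U:=\{i:\varphi_i>\tilde x_i\}$. We first recall why $\tilde M_{UU}$ is a nonsingular M-matrix when $U\ne\emptyset$. Otherwise, the Perron–Frobenius theorem gives a nonzero $v\ge0$, supported in $U$, with $(\tilde Mv)_U\le0$. The other components of $\tilde Mv$ are nonpositive as well. Then $\varphi-\varepsilon v$ solves (2.1) for small $\varepsilon>0$, contrary to minimality. Hence $M_{UU}$ is an H-matrix with positive diagonal.

Let $x^*$ be a solution satisfying (2.2), and put $h:=\hat x-x^*$. We claim that

$$x_i^*=\hat x_i-\theta_d\varphi_i\qquad(i\notin U). \tag{2.3}$$

This is clear if $\varphi_i=0$. Otherwise $i\in\alpha$ and $0<\varphi_i=\hat x_i\le\hat w_i$. Row $i$ of (2.1) gives

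$$\sum_j|m_{ij}|\varphi_j\le(|m_{ii}|+m_{ii})\varphi_i+\hat w_i\le(1+2d)\hat w_i. \tag{2.4}$$

Since $\theta_d<1$, we have $x_i^*>0$, and so $(Mx^*+q)_i=0$. Therefore

$$\hat w_i=\sum_jm_{ij}h_j\le\theta_d\sum_j|m_{ij}|\varphi_j\le\hat w_i. \tag{2.5}$$

Equality must hold throughout (2.4) and (2.5). Equality in (2.4) forces $m_{ii}>0$. The first inequality in (2.5) holds term by term, so $m_{ii}h_i=\theta_dm_{ii}\varphi_i$. This proves (2.3).

Once the components outside $U$ are fixed by (2.3), $x_U^*$ must be the unique solution of

$$LCP(M_{UU},\ q_U+M_{UU^c}x^*_{U^c}).$$

There is thus a single candidate. We compute it and test whether it solves $LCP(M,q)$ and satisfies (2.2). □

Our main result shows that the constant $\theta_d$ cannot be increased, even if one asks for much less than the exact error.

**THEOREM 2.3** Fix rationals $d>0$ and $\theta\in(\theta_d,1)$. From a 3-CNF formula $F$ in $\nu\ge3$ variables, with three distinct variables per clause, one can construct in polynomial time a $d$-admissible triple $(M,q,\hat x)$ with $\varphi=\mathbf 1$ such that:

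(a) if $F$ is satisfiable, some solution satisfies $|\hat x-x^*|\le\theta\varphi$;

(b) if $F$ is unsatisfiable, $LCP(M,q)$ has exactly one solution, and $|\hat x-x^*|=\varphi$.

The matrix $M$ is symmetric, has diagonal entries $d$, and has at most seven nonzero entries per row. Both $M$ and $\hat x$ depend on $F$ only through $\nu$. All entries of the data belong to a finite set determined by $d$ and $\theta$.

*Proof.* Define

$$g:=1+d,\quad \kappa:=\frac{1+2d}{d},\quad \mu:=\min(d,\kappa),\quad \lambda:=\frac{\theta_d+\theta}2,\quad c:=\frac{d(1+\lambda)}{g}.$$

Since $(1+2d)\lambda>1$ and $1-c=(1-d\lambda)/g$, we have

$$|1-c|<\lambda,\qquad g(1-c)+d\lambda=1,\qquad d(1-c)+g\lambda=\frac{d+(1+2d)\lambda}{g}>1. \tag{2.6}$$

Below, $\delta>0$ is a sufficiently small rational. The constants in all $O(\cdot)$ terms depend only on $d$ and $\theta$, so $\delta$ can be fixed independently of $F$ and $\nu$.

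*Step 1: encoding the formula.* List all $8\binom\nu3$ possible clauses. Following Tovey (1984), replace each occurrence of a variable by a new variable, and link the copies of each old variable by a cycle of implications. Let $J$ be the set of new variables. Each occurs in exactly three clauses, and each clause has two or three literals.

Call a clause *active* if it is an implication or comes from a clause of $F$. Then $F$ is satisfiable if and only if the active clauses can all be satisfied.

Let $K$ contain one index for each clause and one further index, called a *guard*, for each $j\in J$. Fix an ordering of $K$. Define a symmetric matrix $S$ on $J\cup K$ whose nonzero entries, up to symmetry, are as follows:

- $S_{kj}=-1$ if clause $k$ contains the variable $j$ unnegated, and $S_{kj}=1$ if it contains it negated;
- $S_{kj}=-4$ if $k$ is the guard of $j$;
- $S_{kl}=-4$ if $k$ and $l$ are consecutive in $K$.

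Then $S$ has zero diagonal, $S_{JJ}=0$ and $\|S\|\le12$. Each row has at most five nonzero entries, and its positive entries sum to at most $3$. The entries $-4$ form a connected graph on $J\cup K$.

Represent a truth assignment by $\tau\in\Re^J$, with $\tau_j=1/d$ for true and $\tau_j=-1/\kappa$ for false. Put $\Delta:=1/d+1/\kappa$ and $L_k(\tau):=\sum_{j\in J}S_{kj}\tau_j$. Then $|L_k(\tau)|\le4/\mu$ for all $k\in K$. For a clause $k$,

$$L_k(\tau)=L_k^0-\Delta\cdot(\text{number of true literals in }k),$$

where $L_k^0$ does not depend on $\tau$. Set $\beta_k:=L_k^0-\Delta/2$ for active clauses, and $\beta_k:=4/\mu+\Delta/2$ for all other $k\in K$. Thus

$$\beta_k-L_k(\tau)\ \begin{cases}=-\Delta/2&\text{if $k$ is an active clause violated by }\tau,\\ \ge\Delta/2&\text{otherwise.}\end{cases} \tag{2.7}$$

Finally, put $b_j:=\delta^2$ for $j\in J$ and $b_k:=\delta^3\beta_k$ for $k\in K$.

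*Step 2: the problem and its bound.* With $x=(s,y)$, let

$$M:=\begin{bmatrix}dI+\delta S&gI\\ gI&dI\end{bmatrix},\qquad q:=-M\begin{bmatrix}c\mathbf 1\\0\end{bmatrix}-\begin{bmatrix}b\\0\end{bmatrix},\qquad \hat x:=\begin{bmatrix}\mathbf 1\\ \lambda\mathbf 1\end{bmatrix}.$$

These data have the structure asserted in the theorem. By (2.6), for small $\delta$,

$$\hat w_s\ge(1+12\delta)\mathbf 1,\qquad \hat w_y=\mathbf 1.$$

So every index is in $\alpha$. Any solution $r$ of (2.1) has $r_s\ge\mathbf 1$ and $dr_y\ge gr_s-\mathbf 1\ge d\mathbf 1$. Conversely, $r=\mathbf 1$ solves (2.1), because $d-g=-1$ and $\|S\|\le12$. Hence $\varphi=\mathbf 1$.

Put $t:=s-c\mathbf 1$. The complementarity conditions for $y$ say exactly that $y=(g/d)t^-$. Since $g^2/d-d=\kappa$, the LCP is equivalent to

$$t\ge-c\mathbf 1,\qquad G(t)\ge0,\qquad G_i(t)=0\ \text{ whenever }t_i>-c, \tag{2.8}$$

where

$$G(t):=V(t)+\delta St-b,\qquad V(t):=dt^++\kappa t^-\ge\mu|t|.$$

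The vector $t=-c\mathbf 1$ solves (2.8), since $G_i(-c\mathbf 1)=\kappa c+O(\delta)>0$. This default solution is $x^*=(0,(1+\lambda)\mathbf 1)$, and its error is exactly $\mathbf 1$.

*Step 3: every other solution has $G(t)=0$.* Let $t$ solve (2.8). If $t_i>-c$, then

$$\mu|t_i|\le\|b\|+12\delta\|t\|. \tag{2.9}$$

If $\|t\|>c$, the norm is attained at such an index, and (2.9) gives $\|t\|=O(\delta^2)$, a contradiction. So $\|t\|\le c$, and by (2.9) each $t_i$ is either $-c$ or $O(\delta)$.

Suppose that $t_l=-c$ and $S_{il}=-4$. This entry contributes $4c$ to $(St)_i$. The other negative entries of row $i$ contribute at least $-O(\delta)$, and the positive entries contribute at least $-3c$. Hence

$$G_i(t)\ge\delta c-O(\delta^2)>0,$$

which forces $t_i=-c$. By connectedness, either $t=-c\mathbf 1$, or all $t_i>-c$ and $G(t)=0$.

*Step 4: the zeros of $G$.* Let $\Lambda$ be any diagonal matrix with diagonal entries in $\{d,-\kappa\}$, and let $\tau_j:=1/\Lambda_{jj}$ for $j\in J$. By diagonal dominance, the system

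$$(\Lambda+\delta S)t=b \tag{2.10}$$

has a unique solution, and $\|t\|=O(\delta^2)$. The rows in $K$ then give $\|t_K\|=O(\delta^3)$. Using $S_{JJ}=0$ in the rows in $J$, and returning to the rows in $K$, we obtain

$$t_j=\delta^2\tau_j+O(\delta^4),\qquad \Lambda_{kk}t_k=\delta^3\big(\beta_k-L_k(\tau)\big)+O(\delta^4). \tag{2.11}$$

Suppose that $G(t)=0$. Choose $\Lambda$ according to the signs of $t$, so that $\Lambda t=V(t)\ge0$. Then (2.10) holds. By (2.7) and (2.11), $\tau$ violates no active clause, so $F$ is satisfiable. Together with Step 3, this proves (b).

Conversely, let $\tau$ satisfy the active clauses. Take $\Lambda_{jj}=1/\tau_j$ for $j\in J$ and $\Lambda_{kk}=d$ for $k\in K$, and solve (2.10). By (2.7) and (2.11), $t_j$ has the sign of $\tau_j$ and $t_k>0$. Thus $V(t)=\Lambda t$ and $G(t)=0$. As $\|t\|=O(\delta^2)$, this vector solves (2.8). The corresponding solution has

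$$|s_i-1|=|1-c|+O(\delta^2),\qquad |y_i-\lambda|=\lambda+O(\delta^2).$$

Both are at most $\theta$ for small $\delta$, which proves (a). □

**COROLLARY 2.1** Fix a rational $d>0$ and a number $\omega>1$, and assume $\mathrm P\ne\mathrm{NP}$. Each of the following tasks can be done in polynomial time on all $d$-admissible triples if and only if $\omega\ge1+2d$.

(i) Return a valid bound $r$ such that $r_i<\varphi_i$ for at least one $i$ whenever $\varphi\ne0$ and $\varphi/\omega$ is valid.

(ii) Return a number $\bar\sigma$ with $\sigma\le\bar\sigma\le\omega\sigma$.

*Proof.* Let $\omega\ge1+2d$ and apply Theorem 2.2. If it finds a solution, return its exact error and the exact value of $\sigma$. Otherwise $\sigma>\theta_d$, and we return $r=\varphi$ and $\bar\sigma=1$.

If $\omega<1+2d$, apply Theorem 2.3 with a rational $\theta\in(\theta_d,1/\omega)$. In task (i), $F$ is satisfiable exactly when some $r_i<1$. In task (ii), it is satisfiable exactly when $\bar\sigma<1$. □

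**REMARK 2.1** The formula enters Theorem 2.3 only through $q$. So the lower bound survives the precomputation, at any cost, of polynomially many bits of information about $M$ and $\hat x$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The proof of Theorem 2.3 relies on multiple solutions. We now turn to P-matrices, for which the solution is unique. No polynomial-time algorithm is known for the P-matrix LCP; see Fearnley *et al.* (2020). Unless one exists, the threshold for $\sigma$ is the same as before.

**THEOREM 2.4** Fix rationals $d>0$ and $\theta\in(\theta_d,1)$. The following are equivalent.

(a) The cases $\sigma\le\theta$ and $\sigma=1$ can be distinguished in polynomial time for $d$-admissible triples in which $M$ is a P-matrix.

(b) LCPs with a P-matrix can be solved in polynomial time.

*Proof.* Clearly (b) implies (a). For the converse, let $N_0$ be a P-matrix of order $m-1$, let $z^0$ solve $LCP(N_0,p_0)$, and put $w^0:=N_0z^0+p_0$. It suffices to decide for each $k$ whether $z_k^0>0$, since $z^0$ is then found from a linear system. By Cramer's rule, we can compute an integer $\Omega$ of polynomial length such that all positive components of $z^0$ and $w^0$ lie in $[1/\Omega,\Omega]$.

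*Step 1: the construction.* Fix $k$ and define

$$\lambda:=\frac{\theta_d+\theta}{2},\quad c:=1-\lambda,\quad \rho:=\frac{1-\lambda}{1+\lambda},\quad \gamma:=\min(\theta-\lambda,\lambda\rho),\quad \eta:=\frac\gamma\Omega,$$

$$N:=\begin{bmatrix}N_0&0\\-(\Omega/\eta)e_k^T&1\end{bmatrix},\qquad p:=\begin{bmatrix}\eta p_0\\0\end{bmatrix},\qquad \delta:=\frac{(1+2d)\lambda-1}{2\|N\|+\|p\|}.$$

Then $N$ is a P-matrix, $0<\delta\le d$, $\gamma<c$ and $\lambda(1+\rho)=1-\rho$.

Let $\Pi$ be the permutation matrix of a 3-cycle. For $x=(s,z,h)\in\Re^m\times\Re^m\times\Re^3$, define $w=Mx+q$ by

$$\begin{aligned}
w_s&=d(s+z-c\mathbf 1)-\delta(Nz+p)+(1+d-d\rho)(h_1-d)\mathbf 1,\\
w_z&=d(s+z-c\mathbf 1),\\
w_h&=d(I+\rho\Pi)(h-d\mathbf 1).
\end{aligned}$$

All diagonal entries of $M$ equal $d$. The matrix is block triangular, with diagonal blocks

$$\begin{bmatrix}dI&dI-\delta N\\ dI&dI\end{bmatrix}\quad\text{and}\quad d(I+\rho\Pi).$$

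The second block is a P-matrix. In the first, take $s$-indices $I_1$ and $z$-indices $I_2$, and put $E=I_1\cap I_2$. By a Schur complement, the corresponding principal minor is $d^{|I_1\cup I_2|}\det(\delta N_{EE})>0$. So $M$ is a P-matrix.

*Step 2: the bound.* Choose $\hat x:=(\mathbf 1,\ \lambda\rho\mathbf 1,\ (d+\lambda)\mathbf 1)$. All components of $\hat w_z$ and $\hat w_h$ equal $d(1-\rho)$, and

$$\hat w_s=(1+2d)\lambda\mathbf 1-\delta(\lambda\rho N\mathbf 1+p)\ge(1+\delta\|N\|)\mathbf 1.$$

Thus the $s$-indices belong to $\alpha$ and the $h$-indices do not. The $z$-indices belong to $\alpha$, because $d(1-\rho)\ge\lambda\rho$ is equivalent to $2d\ge1-\lambda$, which follows from $\lambda>\theta_d$.

Any solution $r$ of (2.1) therefore satisfies

$$r_s\ge\mathbf 1,\qquad r_z\ge r_s-(1-\rho)\mathbf 1\ge\rho\mathbf 1,\qquad (I-\rho\Pi)r_h\ge(1-\rho)\mathbf 1.$$

The last inequality gives $r_h\ge\mathbf 1$, since $(I-\rho\Pi)^{-1}\ge0$.

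The vector $r=(\mathbf 1,\rho\mathbf 1,\mathbf 1)\ge\tilde x$ satisfies the $z$-rows and $h$-rows of (2.1) with equality. In an $s$-row it gives

$$\sum_{j\ne i}|m_{ij}|r_j\le1+d+\delta\|N\|\le d+\hat w_i.$$

Hence the triple is $d$-admissible, and $\varphi=(\mathbf 1,\rho\mathbf 1,\mathbf 1)$.

*Step 3: the solution.* Set $h=d\mathbf 1$, and for $i<m$ set

$$z_i=\eta z_i^0,\qquad s_i=c-\eta z_i^0+(\delta/d)\eta w_i^0.$$

Then $(w_s)_i=0$, and $(w_z)_i=\delta\eta w_i^0\ge0$ is complementary to $z_i$. Also $0\le z_i\le\gamma$ and $|s_i-c|\le\gamma$, so $s_i>0$.

If $z_k^0=0$, take $(s_m,z_m)=(c,0)$. Both remaining components of $w$ vanish, so this is the solution. Its errors in $s$, $z$ and $h$ are at most $\lambda+\gamma$, $\lambda\rho$ and $\lambda$, respectively. Thus $\sigma\le\theta$.

If $z_k^0>0$, take $(s_m,z_m)=(0,c)$. Then $(w_z)_m=0$ and $(w_s)_m=\delta(\Omega z_k^0-c)>0$, so this is the solution. Its error in $s_m$ is $1$. By uniqueness, $\sigma=1$. □

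As in Corollary 2.1, task (ii) with a fixed $\omega<1+2d$ is therefore polynomially solvable for P-matrices if and only if the P-matrix LCP is.

So far the point $\hat x$ has been fixed. One might hope to obtain a smaller enclosure by moving it. To treat this case we use the problem Pure-Circuit, which is PPAD-complete (Deligkas *et al.*, 2022, Theorem 2.1).

An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. One must label the nodes with $0$, $1$ or $\bot$, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.

The reduction below follows the threshold technique of that paper; see also Do Dinh & Hollender (2024).

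**THEOREM 2.5** Fix a rational $d>0$. Given a $d$-admissible triple with $\varphi=\frac12\mathbf 1$, it is PPAD-hard to find a point $x'$ such that $\|x'-x^*\|<\frac12$ for some solution $x^*$. This holds even if $M$ is nonnegative and has at most three nonzero entries per row.

*Proof.* Fix an integer $\ell\ge1+1/d$. Let $A\ge0$ have zero diagonal and row sums $a_i\ge\ell$. Put

$$M=d(I+A),\qquad q=-d\mathbf 1,\qquad \hat x=\tfrac12\mathbf 1.$$

Then $\hat w_i=d(a_i-1)/2\ge\hat x_i$ and $\tilde M\hat x+\hat w=0$. So the triple is $d$-admissible and $\varphi=\frac12\mathbf 1$. The LCP is the system

$$x_i=\Big(1-\sum_ja_{ij}x_j\Big)^+. \tag{2.12}$$

Two equations of this form compute the function

$$f_j(\xi):=\big(1-\ell(1-\ell^j\xi)^+\big)^+\qquad(j\ge1).$$

Since $\ell\ge2$, we have $f_j(\xi)=1$ for $\xi\ge\ell^{-j}$ and $f_j(\xi)=0$ for $\xi\le\ell^{-j-1}$.

For each node $u$ of a Pure-Circuit instance, introduce a variable $\xi_u$, together with variables computing $f_1(\xi_u)$ and $f_4(\xi_u)$. Using further auxiliary variables, impose

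$$\begin{aligned}
&\xi_w=\big(1-\ell f_2(\xi_u)-\ell f_2(\xi_v)\big)^+ &&\text{for each NOR gate }(u,v)\to w,\\
&\xi_v=f_2(\xi_u),\quad \xi_w=f_3(\xi_u) &&\text{for each PURIFY gate }u\to(v,w).
\end{aligned}$$

This is a system (2.12) with the required row sums and sparsity.

Suppose that $\|x'-x^*\|<\frac12$, and let $\xi_u$ now denote the values in $x^*$. Label $u$ with $1$ if the coordinate of $x'$ for $f_1(\xi_u)$ is at least $\frac12$. Otherwise label it with $0$ if the coordinate for $f_4(\xi_u)$ is at most $\frac12$, and with $\bot$ if not. Three facts follow.

- If $\xi_u\in\{0,1\}$, the label of $u$ is $\xi_u$.
- If the label is $1$, then $f_1(\xi_u)>0$. So $\xi_u>\ell^{-2}$ and $f_2(\xi_u)=f_3(\xi_u)=1$.
- If the label is $0$, then $f_4(\xi_u)<1$. So $\xi_u<\ell^{-4}$ and $f_2(\xi_u)=f_3(\xi_u)=0$.

These facts give the NOR rule and the copying rule of PURIFY. Finally, for every $\xi$ we have $f_2(\xi)=0$ or $f_3(\xi)=1$. So each PURIFY gate has an output labelled $0$ or $1$, and the labels solve the instance. □

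## 3. Examples

We give two small examples, both computed exactly, in order

- to exhibit the threshold $1/3$ for a unit diagonal, and
- to compare $\varphi$ with the P-matrix bound of Chen and Xiang.

**EXAMPLE 1** For $\varepsilon\ge0$, take

$$M=\begin{bmatrix}1&2\\2&1\end{bmatrix},\qquad q=\begin{bmatrix}-2+\varepsilon\\-4\end{bmatrix},\qquad \hat x=\begin{bmatrix}3\\1\end{bmatrix}.$$

Here $\hat w=[3+\varepsilon,3]^T$ and $\varphi=[3,3]^T$.

For $\varepsilon=0$, the solutions are $[2,0]^T$ and $[0,4]^T$, with errors $\varphi/3$ and $\varphi$. The method of Theorem 2.2 has $U=\{2\}$, sets $x_1^*=2$, and finds the first solution.

For $\varepsilon>0$, only $[0,4]^T$ remains, so $\sigma$ jumps from $1/3$ to $1$. For $d=1$, the matrix in Theorem 2.3 consists of weakly coupled copies of this $M$.

**EXAMPLE 2** For P-matrices, Chen & Xiang (2006) proved

$$\|\hat x-x^*\|\le\max_\Lambda\|(I-\Lambda+\Lambda M)^{-1}\|\,\|\min(\hat x,\hat w)\|, \tag{3.1}$$

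where $\Lambda$ ranges over diagonal matrices with entries in $[0,1]$. Wang and Yuan gave an example in which $\varphi$ is the better bound, and left the general comparison open.

Take $0<t<1$ and

$$M=\begin{bmatrix}1&t\\-t&1\end{bmatrix},\qquad q=-\mathbf 1,\qquad \hat x=0.$$

Then $\alpha=\emptyset$ and $\varphi=(1-t)^{-1}\mathbf 1$. On the other hand,

$$(I-\Lambda+\Lambda M)^{-1}=\frac1{1+\Lambda_{11}\Lambda_{22}t^2}\begin{bmatrix}1&-\Lambda_{11}t\\ \Lambda_{22}t&1\end{bmatrix},$$

so the right side of (3.1) is at most $1+t$. Thus $\|\varphi\|$ can exceed it by an arbitrarily large factor, and neither bound dominates the other.

## 4. Final Remarks

Assuming $\mathrm P\ne\mathrm{NP}$, the factor $1+2d$ is exactly the overestimation from which an improvement of $\varphi$ can be guaranteed in polynomial time. We add some comments on the scope of this conclusion.

- The lower bounds are worst-case statements. They apply to every algorithm, including those that use the signs of $M$ or a preconditioner. They do not exclude better bounds for particular instances or classes.

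- The ratio $1+2d$ concerns the common factor $\sigma$. A single component of $\varphi$ may overestimate its error by more. If the diagonal is unrestricted, Corollary 2.1 shows that no constant ratio is attainable unless $\mathrm P=\mathrm{NP}$.

- Wang and Yuan also asked what can be done when (2.1) is unsolvable. Hardness appears at arbitrarily small violations. In Theorem 2.3, add a variable $x_0$ with $\hat x_0=0$, a zero column, and the row $w_0=s_1-\varepsilon$, where $0<\varepsilon\le c/2$. Then (2.1) is unsolvable, but it becomes solvable when $q_0$ is raised by $\varepsilon$. The new row removes the default solution and keeps the solution in part (a). So it is NP-hard to tell whether there is a solution within distance $\theta$ of $\hat x$ or no solution at all.

- Theorem 2.4 gives a weaker conclusion than Theorem 2.3, because $\sigma=1$ means only that some component of $\varphi$ is exact. We do not know whether task (i) of Corollary 2.1 has the same threshold for P-matrices.
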